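# The exact price of stability in sparse learning of cost-to-go functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Levorato, Mitra and Goldsmith learn the cost-to-go function of a wireless network by fitting a sparse wavelet expansion to the empirical Bellman equation, and they show that the LASSO solution is unstable. We determine how much accuracy any sparse estimator must give up, in the worst case, to be stable. Suppose that the costs are bounded and that the sensing matrix has restricted condition number at most $\kappa>1$ at order $2(k+S)$. The estimator may use $k$ coefficients, and its squared Bellman residual must be within a factor $\rho$ of the best one attainable with $S\le k$ coefficients. The threshold is

$$\rho^*=1+\frac{\kappa S}{k+1-S}.$$

For every $\rho<\rho^*$ we construct a family of backoff chains on which no estimator can attain the factor $\rho$ with probability tending to one and also have vanishing variance, both uniformly over the family. This includes randomized and recursive estimators. If the estimator depends only on transition counts and attains the factor whenever the sensing matrix meets the condition above, then it jumps infinitely often along some sample path whose empirical transition matrix converges. For every $\rho>\rho^*$, a square-root LASSO on augmented data attains the factor and is Lipschitz in the sensing matrix and the costs, with a dimension-free constant. When the condition number bound holds for all vectors, it requires only least squares and one convex program.

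## Introduction

The protocols of a wireless network define a finite state machine (FSM) whose state space is usually too large for tabular learning. Levorato, Mitra and Goldsmith [1] expand the cost-to-go function in graph wavelets and select a few coefficients by applying the LASSO [2] to the Bellman residual. The sensing matrix of this problem contains the estimated transition probabilities, so it is itself noisy and changes as observations arrive.

The analysis in [1] has two parts. Its Theorem 1 gives a condition under which one more observed state changes the support of the LASSO solution. Its Theorem 2 concerns the restricted isometry property (RIP) of the sensing matrix. To counter the instability, the authors use the recursive least-squares compressed sensing (LS-CS) algorithm [3], which is stable in their simulations. It is left open whether the instability is particular to the LASSO, whether the RIP removes it, and what a recursion can repair.

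This article answers these questions in the worst case over sensing matrices with the RIP. Its contributions are: 1) a lower bound showing that every $k$-sparse estimator with an accuracy guarantee better than $\rho^*$ is unstable, already on a backoff counter with known costs; 2) a Lipschitz estimator for every factor above $\rho^*$; 3) the exact threshold for continuous estimators on doubly stochastic chains, in terms of the discount factor; 4) a proof that, for $k\ge2S$, memory can remove the jumps between successive estimates, although it cannot remove the disagreement between independent runs.

The closest general result is the no-free-lunch theorem of Xu, Caramanis and Mannor [4,5]: an algorithm that discards redundant features is not uniformly stable. Their argument uses duplicated columns, which the RIP excludes. Kainen, Kůrková and Vogt [6] showed that best approximation from various nonlinear families cannot be continuous. Liu and Barber [7] showed that iterative thresholding with a continuous operator cannot guarantee the factor $\rho=1$. Our lower bound is not tied to a class of algorithms, and it identifies the factor that is lost. On the positive side, Cohen, DeVore, Petrova and Wojtaszczyk [8] use Lipschitz extension to obtain stable decoders. There the matrix is fixed and the output need not be sparse.

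A linear dependence on $\kappa$ also appears in the computational theory. Axiotis and Sviridenko [9] efficiently match the best $S$-sparse loss, up to a small additive error, with $O(\kappa S)$ coefficients. Lin, Mirrokni and Woodruff [10] rule out smaller powers of $\kappa$ for polynomial-time algorithms under a version of the Small-Set Expansion Hypothesis. The barrier proved here comes from stability. It needs no complexity assumption, and its constant is exact.

Several of our tools are borrowed. Applying topology to the output distribution of a learner follows work on replicability [11,12]. For a fixed orthonormal matrix, the limits of continuous sparse approximation are related to the classical Aleksandrov widths [13]. The estimator combines the square-root LASSO [4,14], an elastic-net term [15] and the extension idea of [8]. Bounding the support through the optimality conditions is standard [16].

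Section 'System model and problem formulation' defines accuracy and stability. The next two sections describe the estimator and the hard FSM. Section 'Perturbation analysis and performance bounds' states the theorems, and Section 'Numerical values' evaluates the threshold. Appendices 1 to 4 contain the proofs.

## System model and problem formulation

The network is a Markov chain on $N$ states with transition matrix $P$. Each transition has a fixed, bounded cost, and $c$ is the vector of expected one-step costs. For a discount factor $\gamma\in(0,1)$, the cost-to-go function is $\bar c=(I-\gamma P)^{-1}c$. It is approximated by $Wx$, where the columns of the $N\times M$ matrix $W$ are the basis functions.

A sample path $O_T$ of length $T$ gives empirical transition frequencies $\hat P(T)$ and empirical mean costs $\hat c(T)$. Following [1], the data of the regression problem are

$$A=R\,(I-\gamma\hat P(T))\,W,\qquad y=R\,\hat c(T),\tag{1}$$

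where the rows of unvisited states are set to zero before $R$ is applied. The matrix $R$ is fixed. It may be a realization of a random projection, a weighting of the states, or a scalar normalization.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Sigma_k$ for the set of vectors in $\mathbb R^M$ with at most $k$ non-zero entries. Fix integers $1\le S\le k$ and let

$$\sigma(A,y)=\min_{x\in\Sigma_S}\|y-Ax\|.$$

**Definition 1.** A vector $x$ is *$\rho$-accurate* for $(A,y)$ if $\|y-Ax\|^2\le\rho\,\sigma(A,y)^2$.

We assume the RIP in the normalized form

$$\|x\|^2\le\|Ax\|^2\le\kappa\|x\|^2\qquad\text{for all }x\in\Sigma_{2(k+S)}.\tag{2}$$

After rescaling, an isometry constant $\delta$ corresponds to $\kappa=(1+\delta)/(1-\delta)$. Let $\mathcal D$ be the set of pairs $D=(A,y)$, of given dimensions, that satisfy (2) and $\|y\|\le1$.ᵃ The distance between two pairs is

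$$d(D,D')=\|y-y'\|+\|A-A'\|_F.$$

A *$k$-sparse estimator* is a sequence of rules, possibly randomized, that map $O_T$ to a vector $x(T)\in\Sigma_k$. It may know $W$, the transition costs and the connectivity of the FSM, but not $P$. It is *count-based* if it is deterministic and depends on $O_T$ only through the number of times each transition has occurred. Any deterministic function of $T$, $\hat P(T)$ and $\hat c(T)$ is count-based.

We consider two forms of stability. The first, which is the concern of [1], asks that $x(T+1)-x(T)$ tend to zero as the empirical model settles. The second asks that two independent runs of the same length return nearly the same vector.

## Stable sparse estimation of cost functions

The estimator has three steps and one parameter $\eta\in(0,1]$.

- **Pilot.** Compute a vector $\tilde x(A,y)$, not necessarily sparse, that is Lipschitz on $\mathcal D$ and satisfies
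$$\|\tilde x-x\|\le(1+\eta)\|y-Ax\|\qquad\text{for all }x\in\Sigma_{k+S}.\tag{3}$$
- **Scale.** Compute a number $\tau(A,y)$ that is Lipschitz on $\mathcal D$ and satisfies
$$\eta\,\sigma/\sqrt\kappa\le\tau\le\eta\,\sigma.\tag{4}$$
- **Sparse fit.** If $\tau=0$, return $F(A,y)=\tilde x$. Otherwise, put $\mu=(k+1-S)/\kappa$ and return
$$F(A,y)=\arg\min_x\ \Big\{\|x\|_1+\sqrt{S\|\tilde x-x\|^2+\mu\|y-Ax\|^2+\mu\tau^2}\Big\}.\tag{5}$$

The objective in (5) is coercive and strictly convex, so it has a unique minimizer. It is a square-root LASSO with $M$ extra observations supplied by the pilot, and one more that no coefficient can explain.

Suppose that the inequalities in (2) hold for all $x\in\mathbb R^M$. We call this the *full-rank case*. One can then take

$$\tilde x=(A^TA)^{-1}A^Ty,\qquad \tau=\eta\sqrt{\|y-A\tilde x\|^2+\operatorname{dist}(\tilde x,\Sigma_S)^2}.\tag{6}$$

In general we take $\tau=\eta\sigma$ and obtain the pilot by Lipschitz extension. We do not claim that this general version is computationally efficient.

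## Structure of the hard graph

The hard FSM consists of a backoff counter with values $0,1,\dots,4M$ and a set of channel states $U=\{0,\dots,M\}\times\{1,\dots,n\}$. The chain starts with the counter at $0$.

- From $0$ it moves to a uniformly chosen channel state.
- From a channel state it reloads the counter with a value $j\in\{1,\dots,4M\}$.
- From $j\ge1$ it moves to $j-1$.

We call the walk $0\to u\to j\to\dots\to0$ a *cycle of type $(u,j)$*. Its length is at most $4M+2$.

The columns of $W$ are the orthonormal Haar wavelets $w_i=(\mathbf 1_{\{4i-2\}}-\mathbf 1_{\{4i-1\}})/\sqrt2$, for $i=1,\dots,M$. They vanish on the channel states.

Only the reload probabilities are unknown. They are indexed by a unit vector $z\in\mathbb R^M$. Fix $\kappa_0\in(1,\kappa)$, put $\beta=8M\sqrt\kappa/\gamma$, and let

$$a_0=\sqrt{\kappa_0}\,z,\qquad a_r=e_r-z_rz\quad(1\le r\le M),$$

where $e_r$ is the $r$th coordinate vector. For a channel state $u=(r,l)$, set

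$$p_z(u,j)=\frac1{4M}-\frac{(Wa_r)(j)}{\gamma\beta}.\tag{7}$$

These numbers sum to one over $j$ because the wavelets have mean zero, and each is at least $1/(8M)$. The resulting matrices $P_z$ are irreducible and share one connectivity graph. Leaving a channel state $(0,l)$ costs $\sqrt{\kappa_0}/\beta$, and every other transition costs zero.ᵇ

We now compute the Bellman residual. On the counter, $(I-\gamma P_z)w_i$ is supported on $\{4i-2,4i-1,4i\}$ and has squared norm $1+\gamma+\gamma^2$. These supports are disjoint. At the channel state $(r,l)$, the vector $(I-\gamma P_z)Wx$ takes the value $\langle a_r,x\rangle/\beta$.

Take $R=(\beta/\sqrt n)I$, and let $(A_z,y_z)$ be the data (1) formed with the true transition matrix and costs. Then

$$\|y_z-A_zx\|^2=L_z(x):=\epsilon\|x\|^2+\|x-\langle z,x\rangle z\|^2+\kappa_0\,(1-\langle z,x\rangle)^2,\tag{8}$$

where $\epsilon=(1+\gamma+\gamma^2)\beta^2/n$. The eigenvalues of $A_z^TA_z$ are $1+\epsilon$ and $\kappa_0+\epsilon$. The unconstrained minimizer of (8) is $\kappa_0z/(\kappa_0+\epsilon)$, which has norm less than one. For $\epsilon\le1$, the FSM has $O(\kappa M^3/(\gamma^2\epsilon))$ states.

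The essential property of (8) is that an accurate vector must be positively correlated with $z$. Let $S<M$, and let $z_I$ retain the $S$ entries of $z$ that are largest in magnitude, so that $\|z_I\|^2\ge S/M$. For $x=t\,z_I/\|z_I\|^2$ we have

$$L_z(x)\le t^2\Big(\frac{(1+\epsilon)M}{S}-1\Big)+\kappa_0(1-t)^2.$$

Minimizing over $t$ gives

$$\min_{\Sigma_S}L_z\le\frac{\kappa_0}{\rho_0},\qquad\rho_0=1+\frac{\kappa_0S}{(1+\epsilon)M-S}.\tag{9}$$

Since $L_z(x)\ge\kappa_0(1-\langle z,x\rangle)^2$ for every $x$, it follows that

$$L_z(x)\le\rho\min_{\Sigma_S}L_z\quad\Longrightarrow\quad\langle z,x\rangle\ge1-\sqrt{\rho/\rho_0}.\tag{10}$$

The derivation of (9) and (10) uses only the formula for $L_z$. It is valid for every $\epsilon\ge0$ and $\kappa_0\ge1$.

## Perturbation analysis and performance bounds

### Instability below the threshold

**Theorem 1.** *Let $\gamma\in(0,1)$, $\kappa>1$ and $1\le S\le k<M$. Let*

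$$1\le\rho<\rho_M:=1+\frac{\kappa S}{M-S},\qquad0<\theta<1-\sqrt{\rho/\rho_M},\qquad\Delta^2=\frac{2\theta^2(M-k)}{k}.$$

*The parameters $\kappa_0$ and $n$ can be chosen so that all singular values of every $A_z$ lie in $(1,\sqrt\kappa)$ and the following statements hold.*

*(a) Suppose that a $k$-sparse estimator is $\rho$-accurate for the data (1) with probability tending to one as $T\to\infty$, uniformly in $z$. Then for every sufficiently large $T$ there is a $z$ such that two independent runs under $P_z$, with independent internal randomness, satisfy*

$$E\|x(T)-x'(T)\|^2\ge\Delta^2.$$

*(b) Suppose that a count-based $k$-sparse estimator is $\rho$-accurate whenever $A$ satisfies (2). Then there is an infinite sample path along which $\hat P(T)$ converges to some $P_z$, and yet*

$$\max_{1\le j\le J}\|x(T+j)-x(T)\|\ge\Delta$$

*for infinitely many $T$. Here $J$ depends only on the FSM. In particular, $x(T+1)-x(T)$ does not tend to zero.*

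The proof is in Appendix 1. With $M=k+1$ the theorem covers every $\rho<\rho^*$. Larger values of $M$ show that the instability grows as $\rho$ falls further below the threshold. For example, if $\rho<\rho_{2k}/4$ one can take $M=2k$ and $\Delta^2=1/2$. The fluctuations are then comparable to the whole unconstrained solution.

Part (b) extends the instability found in [1] from the LASSO to all sufficiently accurate count-based estimators. It persists after every state has been visited arbitrarily often, and for any positive isometry constant. Part (a) also applies to recursions such as LS-CS whenever they are $k$-sparse and meet its accuracy hypothesis. Both parts are worst-case statements: the chain in (a) may depend on the estimator and on $T$, and the path in (b) need not be typical.

### Stability above the threshold

**Theorem 2.** *Let $\kappa\ge1$, $1\le S\le k$ and $\eta\in(0,1]$. A pilot and a scale satisfying (3) and (4) can be chosen so that, on $\mathcal D$, the vector $F(A,y)$ has at most $k$ non-zero entries and is $\rho$-accurate with*

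$$\rho=1+(1+\eta)^2(1+\eta^2)\,\frac{\kappa S}{k+1-S}.$$

*Moreover,*

$$\|F(D)-F(D')\|\le C\,d(D,D')\qquad\text{for all }D,D'\in\mathcal D,$$

*where $C$ depends only on $\kappa$, $k$, $S$ and $\eta$. On full-rank data the same conclusions hold with the choice (6).*

The proof is in Appendix 2. Taking $\eta$ small gives any $\rho>\rho^*$.

To obtain a count-based estimator, apply $F$ when the data lie in $\mathcal D$ and return zero otherwise. A transition out of a state already visited $\nu$ times changes the data by $O(1/\nu)$. It therefore changes the estimate by $O(1/\nu)$, as long as the data remain in $\mathcal D$.

The estimator is also bounded. Hence its variance vanishes uniformly over any family of chains whose empirical data converge in probability to the true data and lie in $\mathcal D$ with probability tending to one, both uniformly. After the costs are rescaled, this includes the family of Theorem 1.

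Thus, for $\kappa>1$, both forms of stability have the threshold $\rho^*$. To guarantee a factor $1+\alpha$ stably, it is necessary that $k+1\ge S+\kappa S/\alpha$, and strict inequality is sufficient.

### Dependence on the discount factor

If $P$ is doubly stochastic, then $\|P\|\le1$. If in addition $W$ has orthonormal columns, the singular values of $(I-\gamma P)W$ lie in $[1-\gamma,1+\gamma]$. The next theorem shows that these two bounds determine the threshold. Accuracy here refers to the data $((I-\gamma P)W,c)$.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $1\le S\le k$, and put*

$$\rho_\gamma=1+\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\frac{S}{k+1-S}.$$

*(a) Let $\rho>\rho_\gamma$, and let $W$ have orthonormal columns. For doubly stochastic $P$, and $c$ in any given bounded set, there is a Lipschitz map from $(P,c)$ to a $\rho$-accurate vector in $\Sigma_k$.*

*(b) Let $1\le\rho<\rho_\gamma$. There are a state space and a matrix $W$ with $k+1$ orthonormal columns for which no continuous map from $(P,c)$ to $\Sigma_k$ is always $\rho$-accurate. This holds even if $P$ is restricted to be symmetric and $\bar c$ to be a unit vector in the range of $W$.*

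The proof is in Appendix 3. The state in part (b) consists of $k+1$ quantized Gaussian channel coefficients, so this state space is exponentially large in $k$.

### Estimators with memory

The restriction to count-based estimators in Theorem 1(b) cannot be dropped.

**Theorem 4.** *Let $k\ge2S$ and $\rho>1$. There is a causal rule that maps any sequence $D_0,D_1,\ldots\in\mathcal D$ to vectors $x(T)\in\Sigma_{2S}$ such that $x(T)$ is $\rho$-accurate for $D_T$ and*

$$\|x(T)-x(T-1)\|\le C_\rho\,d(D_{T-1},D_T),$$

*where $C_\rho$ depends only on $\rho$.*

The rule, given in Appendix 4, uses exhaustive search over supports. It shows that a recursion can produce a smooth sequence of estimates with accuracy far better than $\rho^*$. By Theorem 1(a), independent runs of that recursion must still disagree on some chain. Smoothness along one run therefore does not imply that the selected coefficients are reproducible.

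## Numerical values

Table 1 evaluates the threshold for $S=15$, the number of active coefficients reported in [1]. The entries are worst-case values of the formula, not simulations of the network studied there.

**Table 1. The threshold for $S=15$.**

| Sensing matrix | $\kappa$ | $\rho^*$ at $k=15$ | $\rho^*$ at $k=29$ | Least $k$ with $\rho^*<2$ |
|---|---|---|---|---|
| RIP, $\delta=0.1$ | 11/9 | 19.3 | 2.22 | 33 |
| RIP, $\delta=1/3$ | 2 | 31 | 3 | 45 |
| RIP, $\delta=0.8$ | 9 | 136 | 10 | 150 |
| Doubly stochastic, $\gamma=0.9$ | 361 | 5416 | 362 | 5430 |

With no spare coefficients, stability costs a factor greater than $S+1$ even for a nearly perfect isometry. Using $2S-1$ coefficients lowers the threshold to $1+\kappa$.

## Conclusions

Under the RIP, the instability observed in [1] affects every $k$-sparse estimator whose residual guarantee is better than $1+\kappa S/(k+1-S)$. Every larger factor can be attained with Lipschitz dependence on the data.

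Three questions remain open. We do not know whether the threshold itself is attained, or whether the factors just above it can be attained efficiently without full column rank. The lower bound uses Haar wavelets, and the threshold for the diffusion wavelets of a particular protocol may be smaller.

## Endnotes

ᵃ Any other known bound $\|y\|\le Y$ is handled by applying the estimator to $(A,y/Y)$ and multiplying its output by $Y$.

ᵇ The costs in [1] are strictly positive. The proof of Theorem 1 tolerates a small perturbation of the data, so a sufficiently small positive constant can be added to all costs.

## Appendix 1

### Proof of Theorem 1

Both parts rest on the following lemma.

**Lemma 1.** *Let $1\le k<M$. For each unit vector $z\in\mathbb R^M$, let $X_z$ be a bounded random vector in $\Sigma_k$. Suppose that $EX_z$ is continuous in $z$ and that $\langle z,EX_z\rangle\ge\theta>0$ for all $z$. Then, for some $z$, two independent copies satisfy*

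$$E\|X_z-X_z'\|^2\ge2\theta^2(M-k)/k.$$

*Proof.* The map $f(z)=EX_z/\|EX_z\|$ sends the unit sphere to itself and satisfies $\langle z,f(z)\rangle>0$. Normalizing $(1-t)z+tf(z)$ gives a homotopy from the identity to $f$. Hence $f$ has degree one and is surjective.

Choose $z$ with $f(z)=\mathbf 1/\sqrt M$, where $\mathbf 1$ is the all-ones vector, and put $a=\|EX_z\|\ge\theta$. Every $x\in\Sigma_k$ satisfies $\langle x,\mathbf 1\rangle^2\le k\|x\|^2$. Therefore

$$E\|X_z\|^2\ge\frac{(E\langle X_z,\mathbf 1\rangle)^2}{k}=\frac{a^2M}{k}.$$

The claim follows from $E\|X_z-X'_z\|^2=2(E\|X_z\|^2-a^2)$. ∎

**Choice of parameters.** By (9), $\rho_0\to\rho_M$ as $\kappa_0\to\kappa$ and $\epsilon\to0$. We can therefore choose $\kappa_0$, then $n$, and then a number $\theta_1$, so that

$$\kappa_0+\epsilon<\kappa,\qquad\theta<\theta_1<1-\sqrt{\rho/\rho_0}.$$

The singular values of $A_z$ then lie in $(1,\sqrt\kappa)$ and do not depend on $z$.

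We claim that there are constants $\zeta,B>0$ with the following property. For every $z$ and every $(A,y)$ within distance $\zeta$ of $(A_z,y_z)$, the matrix $A$ satisfies (2), and

$$\text{every }\rho\text{-accurate }x\text{ satisfies }\|x\|\le B\text{ and }\langle z,x\rangle\ge\theta_1.\tag{11}$$

For small $\zeta$, the singular values of $A$ remain in $(1,\sqrt\kappa)$. A $\rho$-accurate $x$ then satisfies $\|x\|\le\|Ax\|\le(1+\sqrt\rho)\|y\|$, which gives $B$. If the last inequality in (11) failed for arbitrarily small $\zeta$, compactness would give a limit pair $(z,x)$ with $L_z(x)\le\rho\min_{\Sigma_S}L_z$ and $\langle z,x\rangle\le\theta_1$. This contradicts (10), and the claim follows.

**Part (a).** Under $P_z$ the cycles are independent and identically distributed, and each type has probability at least $1/(8M|U|)$. At least $\lfloor T/(4M+2)\rfloor$ cycles are complete at time $T$. Hoeffding's inequality and a union bound over the number of cycles show that $\hat P(T)\to P_z$ in probability, uniformly in $z$. Once every state has been left at least once, $\hat c(T)=c$. So the data are within $\zeta$ of $(A_z,y_z)$ with probability $1-o(1)$, uniformly in $z$.

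Let $X_z$ be the Euclidean projection of $x(T)$, computed under $P_z$, onto the ball of radius $B$. This projection only rescales, so $X_z\in\Sigma_k$. There are finitely many paths of length $T$, and their probabilities are continuous in $z$. The law of the output given the path does not depend on $z$. Hence $EX_z$ is continuous.

By (11) and the accuracy hypothesis,

$$\langle z,EX_z\rangle\ge\theta_1-(\theta_1+B)\,o(1)\ge\theta$$

for all $z$ once $T$ is large. Lemma 1 gives a $z$ with $E\|X_z-X'_z\|^2\ge\Delta^2$. Projection onto a ball does not increase distances, which proves (a).

**Part (b).** At the end of a cycle, all transition counts are determined by the array $H(u,j)$ of the numbers of cycles of each type. Every array of non-negative integers arises from some path. Write $x[H]$ for the corresponding output of the estimator.

For an integer $q$ and $\omega\in[0,1)$, define

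$$H_{z,\omega}(u,j)=\lfloor q\,p_z(u,j)+\omega\rfloor.$$

For large $q$, the data of $H_{z,\omega}$ are within $\zeta$ of $(A_z,y_z)$ for all $z$ and $\omega$. Let $\omega$ be uniform and put $X_z=x[H_{z,\omega}]$. By (11), $\|X_z\|\le B$ and $\langle z,X_z\rangle\ge\theta$.

Fix $z$. For all but finitely many $\omega$, the array $H_{z',\omega}$ is constant for $z'$ near $z$. Dominated convergence therefore shows that $EX_z$ is continuous.

Lemma 1 now gives a unit vector $z_q$ and two values $\omega<\omega'$ whose arrays $H_q$ and $H'_q$ satisfy

$$H_q\le H'_q\le H_q+1\ \text{ entrywise},\qquad\|x[H_q]-x[H'_q]\|\ge\Delta.\tag{12}$$

A path with array $H_q$ can be extended to one with array $H'_q$ in at most $J=4M|U|(4M+2)$ steps.

Choose $q_1<q_2<\cdots$ so that $z_{q_i}$ converges to some $z$ and $H'_{q_i}\le H_{q_{i+1}}$. This is possible because the sphere is compact and every reload probability is at least $1/(8M)$. Build a path through the arrays $H_{q_1},H'_{q_1},H_{q_2},H'_{q_2},\dots$ by adding one cycle at a time. Between consecutive arrays $H\le H'$ of this list, follow $\lfloor(1-t)H+tH'\rfloor$ as $t$ increases from $0$ to $1$.

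Each listed array has the form $q_i(p_z+o(1))$. After the path reaches $H_{q_1}$, each array on it is within one, entrywise, of a convex combination of two consecutive listed arrays. An unfinished cycle changes each count by at most one. Hence $\hat P(T)\to P_z$, while (12) supplies infinitely many jumps. ∎

## Appendix 2

### Proof of Theorem 2

We use Kirszbraun's theorem [17]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant. Throughout, $C$ denotes positive constants that depend only on $\kappa$, $k$, $S$ and $\eta$.

**The pilot.** Put $B=1+3/\eta$. Consider the pairs $(A,Ax)$ such that $A$ satisfies (2), $x\in\Sigma_{k+S}$ and $\|x\|\le B$. For two such pairs, (2) and the Cauchy–Schwarz inequality give

$$\|x-x'\|\le\|Ax-A'x'\|+B\|A-A'\|_F\le\sqrt{1+B^{-2}}\,\Big(\|Ax-A'x'\|^2+B^4\|A-A'\|_F^2\Big)^{1/2}.$$

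So the map $(A,Ax)\mapsto x$ is well defined. It is $(1+\eta)$-Lipschitz for the Euclidean norm $(\|y\|^2+B^4\|A\|_F^2)^{1/2}$. Let $\tilde x$ be a Kirszbraun extension of it. Then $\tilde x$ is $2B^2$-Lipschitz for the distance $d$.

Let $(A,y)\in\mathcal D$ and $x\in\Sigma_{k+S}$. If $\|x\|\le B$, comparing $(A,y)$ with $(A,Ax)$ gives (3). The case $x=0$ shows that $\|\tilde x\|\le2$. If $\|x\|>B$, then $\|y-Ax\|\ge\|x\|-1$, and so

$$\|\tilde x-x\|\le\|x\|+2\le\frac{B+2}{B-1}\,\|y-Ax\|=(1+\eta)\|y-Ax\|.$$

This proves (3).

**The scale.** Let $x^*\in\Sigma_S$ attain $\sigma$. The vector $Ax^*$ is an orthogonal projection of $y$, so $\|x^*\|\le\|Ax^*\|\le1$. Consequently

$$\sigma\le1,\qquad|\sigma(D)-\sigma(D')|\le d(D,D').\tag{13}$$

Thus $\tau=\eta\sigma$ is Lipschitz and satisfies (4).

In the full-rank case, the pilot in (6) satisfies $\|y-Ax\|^2=\|y-A\tilde x\|^2+\|A(\tilde x-x)\|^2$ for all $x$. This identity gives (3) and (4). Both maps in (6) are $C$-Lipschitz, because $\|(A^TA)^{-1}\|\le1$, $\|A\|\le\sqrt\kappa$ and $\|y\|\le1$. The rest of the proof applies to either choice.

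If $\tau=0$, then $\sigma=0$, and (3) gives $\tilde x=x^*$. Sparsity and accuracy are then immediate. In the next two steps we assume that $\tau>0$.

**Sparsity.** Write $\hat x=F(A,y)$ and

$$b=\begin{pmatrix}\sqrt S\,\tilde x\\ \sqrt\mu\,y\\ \sqrt\mu\,\tau\end{pmatrix},\qquad\Phi=\begin{pmatrix}\sqrt S\,I\\ \sqrt\mu\,A\\ 0\end{pmatrix},\qquad\xi=b-\Phi\hat x,\qquad v=\frac{\xi}{\|\xi\|}.$$

The objective in (5) is $\|x\|_1+\|b-\Phi x\|$. Its optimality condition says that $g=\Phi^Tv$ is a subgradient of $\|\cdot\|_1$ at $\hat x$. In particular, $|g_i|=1$ on the support of $\hat x$.

Let $E$ be any set of $k+1$ columns. By (2), $\|\Phi_E\|^2\le S+\mu\kappa=k+1$. The last row of $\Phi$ is zero, while the last coordinate $v_0$ of $v$ is positive. Hence

$$\|g_E\|^2\le(k+1)(1-v_0^2)<k+1.$$

So $E$ is not contained in the support, and $\hat x\in\Sigma_k$.

**Accuracy.** Put $w=x^*-\hat x$. Since $x^*$ has at most $S$ non-zero entries,

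$$\langle g,w\rangle\le\|x^*\|_1-\|\hat x\|_1\le\sqrt S\,\|w\|.\tag{14}$$

For real $t$, define the augmented residual $r_t=(y-A(\hat x+tw),\ \tau)$. Put $h=\tilde x-\hat x$. Then $\|\xi\|^2=S\|h\|^2+\mu\|r_0\|^2$, and (14) reads

$$S\langle h,w\rangle+\mu\langle r_0,r_0-r_1\rangle\le\sqrt S\,\|w\|\,\|\xi\|.\tag{15}$$

If $\|r_0\|\le\|r_1\|$, then $\hat x$ is $1$-accurate and there is nothing to prove. Otherwise $\langle r_0,r_0-r_1\rangle>0$, and we choose

$$t=\frac{\|r_0\|^2}{\langle r_0,r_0-r_1\rangle}>0.$$

For this $t$, the vector $r_t=r_0-t(r_0-r_1)$ is orthogonal to $r_0$. Multiplying (15) by $2t$ gives

$$2S\langle h,tw\rangle+2\mu\|r_0\|^2\le2\sqrt S\,\|tw\|\,\|\xi\|\le S\|tw\|^2+S\|h\|^2+\mu\|r_0\|^2.$$

Rearrange, and apply (3) to $\hat x+tw\in\Sigma_{k+S}$:

$$\mu\|r_0\|^2\le S\|h-tw\|^2\le S(1+\eta)^2\|r_t\|^2.\tag{16}$$

The point $r_1$ lies on the line through the orthogonal vectors $r_0$ and $r_t$. The squared distance from the origin to this line is $(\|r_0\|^{-2}+\|r_t\|^{-2})^{-1}$. Together with (16), this gives

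$$\frac{\|r_0\|^2}{\|r_1\|^2}\le1+\frac{\|r_0\|^2}{\|r_t\|^2}\le1+\frac{S(1+\eta)^2}{\mu}.$$

Now substitute $\|r_0\|^2=\|y-A\hat x\|^2+\tau^2$ and $\|r_1\|^2=\sigma^2+\tau^2$. We obtain

$$\|y-A\hat x\|^2\le\sigma^2+\frac{S(1+\eta)^2}{\mu}(\sigma^2+\tau^2).$$

Since $\tau\le\eta\sigma$, this is the stated accuracy.

**Lipschitz continuity.** Sparsity, accuracy and (2)–(4) imply that

$$\|\hat x\|\le C,\qquad\|\tilde x-\hat x\|\le C\tau,\qquad\sqrt\mu\,\tau\le\|\xi\|\le C\tau.\tag{17}$$

Take $D,D'\in\mathcal D$, put $d=d(D,D')$, and mark the quantities belonging to $D'$ with primes. If $\tau$ or $\tau'$ is zero, then both are at most $Cd$. In that case (17) gives

$$\|\hat x-\hat x'\|\le\|\tilde x-\tilde x'\|+C(\tau+\tau')\le Cd.$$

Now let $\tau,\tau'>0$, and put $V=\tau\|v-v'\|$. By (17), $v_0$ and $v_0'$ are at least $1/C$. Since $\xi=\sqrt\mu\,\tau v/v_0$, we get $\|\xi-\xi'\|\le C(d+V)$. The first block of $\xi$ is $\sqrt S(\tilde x-\hat x)$, so

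$$\|\hat x-\hat x'\|\le C(d+V).\tag{18}$$

It remains to bound $V$. Subgradients of a convex function are monotone, so

$$0\le\langle g-g',\hat x-\hat x'\rangle=\langle v-v',\Phi(\hat x-\hat x')\rangle+\langle v',(\Phi-\Phi')(\hat x-\hat x')\rangle.$$

We also have

$$\Phi(\hat x-\hat x')=(b-b')-(\Phi-\Phi')\hat x'-(\xi-\xi'),$$

and both $\|b-b'\|$ and $\|\Phi-\Phi'\|$ are at most $Cd$. Therefore

$$\tfrac12(\|\xi\|+\|\xi'\|)\,\|v-v'\|^2=\langle v-v',\xi-\xi'\rangle\le Cd\,\big(\|v-v'\|+\|\hat x-\hat x'\|\big).$$

Multiply by $\tau\le1$ and use (17) and (18). The result is $V^2\le C(dV+d^2)$, so $V\le Cd$. Substituting in (18) completes the proof. ∎

## Appendix 3

### Proof of Theorem 3

Put $\kappa_\gamma=((1+\gamma)/(1-\gamma))^2$. Part (a) is the full-rank case of Theorem 2, with $R=I/(1-\gamma)$, $\kappa=\kappa_\gamma$ and rescaled costs.

For part (b), let $M=k+1$ and let $G$ be a standard Gaussian vector in $\mathbb R^M$. Quantize each coordinate into $q$ equiprobable intervals, where $q$ is a power of two. The states are the $N=q^M$ cells, and $Q(G)$ denotes the cell containing $G$. For a unit vector $z$, let $Z=I-2zz^T$ and define

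$$P_z(i,j)=\Pr\big(Q(ZG)=j\mid Q(G)=i\big).$$

The pair $(G,ZG)$ is exchangeable and the cells are equiprobable, so $P_z$ is symmetric. The cell boundaries have measure zero, so $P_z$ is continuous in $z$.

Let $\Pi$ denote conditional expectation given $Q(G)$, and put $\ell_x(G)=\langle x,G\rangle$. Since the coordinates are independent,

$$E(\Pi\ell_x)^2=\lambda\|x\|^2,\qquad E(\ell_x-\Pi\ell_x)^2=(1-\lambda)\|x\|^2,$$

where $\lambda=E(\Pi G_1)^2$. By martingale convergence, $\lambda\to1$ as $q\to\infty$. Define $Wx$ to be the vector of values of $\Pi\ell_x/\sqrt{\lambda N}$ on the cells. Then $W$ has orthonormal columns.

Composition with $Z$ is an isometry of the Gaussian $L^2$ space, and it maps $\ell_x$ to $\ell_{Zx}$. The matrix $P_z$ acts as this isometry followed by $\Pi$. Hence

$$\|P_zW-WZ\|\le\sqrt{(1-\lambda)/\lambda}.$$

Take $c_z=(I-\gamma P_z)Wz$, so that $\bar c=Wz$. The matrix $I-\gamma Z$ has eigenvalue $1+\gamma$ on $z$ and $1-\gamma$ on the orthogonal complement of $z$. Thus, uniformly in $x$ and $z$ as $q\to\infty$,

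$$\|c_z-(I-\gamma P_z)Wx\|^2=(1+o(1))\,\|(I-\gamma Z)(z-x)\|^2=(1+o(1))(1-\gamma)^2L_z(x).$$

Here $L_z$ is the function in (8) with $\epsilon=0$ and $\kappa_0=\kappa_\gamma$. For these values, $\rho_0=\rho_\gamma$.

Fix $\rho'\in(\rho,\rho_\gamma)$ and take $q$ large. By (10), every $\rho$-accurate $x$ satisfies $\langle z,x\rangle\ge1-\sqrt{\rho'/\rho_\gamma}>0$. A continuous $\rho$-accurate map into $\Sigma_k$ would therefore give non-random vectors $X_z$ satisfying the hypotheses of Lemma 1. Their variance is zero, which contradicts that lemma. ∎

## Appendix 4

### Proof of Theorem 4

Choose $\alpha\in(0,1/4)$ so small that $a=(1+2\alpha)/(1-2\alpha)$ satisfies $(a+\alpha)/(1-\alpha)\le\sqrt\rho$. In this proof, the residual of $x$ means $\|y-Ax\|$. When the data move by a distance $d$, the residual of any vector of norm at most one changes by at most $d$. By (13), so does $\sigma$. Recall that best $S$-sparse vectors have norm at most one.

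The rule works in phases. At the first time $T_0$ of a phase, write $\sigma_0=\sigma(D_{T_0})$. We maintain the invariant that the output $x^-$ at time $T_0$ lies in $\Sigma_S$, has norm at most one, and has residual at most $a\sigma_0$. At time zero we output a best $S$-sparse vector, so the invariant holds initially.

Let $x^+$ be a best $S$-sparse vector for $D_{T_0}$. By (2), $\|x^+-x^-\|\le(a+1)\sigma_0$. For $T>T_0$, put $d_T=d(D_{T-1},D_T)$ and $\ell_T=\sum_{T_0<t\le T}d_t$. There are three cases.

1. If $\ell_T<\alpha\sigma_0$, output $x^-+\frac{\ell_T}{\alpha\sigma_0}(x^+-x^-)$. This vector lies in $\Sigma_{2S}$. Its residual is at most $(a+\alpha)\sigma_0$, while $\sigma(D_T)\ge(1-\alpha)\sigma_0$. It is therefore $\rho$-accurate.
2. If $\alpha\sigma_0\le\ell_T<2\alpha\sigma_0$, output $x^+$ and start a new phase. Its residual is at most $(1+2\alpha)\sigma_0\le a\,\sigma(D_T)$, so it is $\rho$-accurate and the invariant holds.
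3. If $\ell_T\ge2\alpha\sigma_0$, output a best $S$-sparse vector for $D_T$ and start a new phase.

In the first two cases the output moves by at most $(a+1)d_T/\alpha$. In the third case we have $\ell_{T-1}\le\alpha\sigma_0\le d_T$, with $\ell_{T_0}=0$, and hence $\ell_T\le2d_T$. By (2), the movement is at most the sum of the residuals of the old and new outputs on $D_T$. This sum is at most

$$(a\sigma_0+\ell_T)+(\sigma_0+\ell_T)\le\Big(\frac{a+1}{\alpha}+4\Big)d_T.$$

This proves the theorem with $C_\rho=(a+1)/\alpha+4$. ∎

## References

1. M Levorato, U Mitra, A Goldsmith, Structure-based learning in wireless networks via sparse approximation. *EURASIP J. Wirel. Commun. Netw.* **2012**, 278 (2012)
2. R Tibshirani, Regression shrinkage and selection via the Lasso. *J. R. Stat. Soc. B* **58**, 267–288 (1996)
3. N Vaswani, LS-CS-residual (LS-CS): compressive sensing on least squares residual. *IEEE Trans. Signal Process.* **58**(8), 4108–4120 (2010)
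4. H Xu, C Caramanis, S Mannor, Robust regression and Lasso. *IEEE Trans. Inf. Theory* **56**(7), 3561–3574 (2010)
5. H Xu, C Caramanis, S Mannor, Sparse algorithms are not stable: a no-free-lunch theorem. *IEEE Trans. Pattern Anal. Mach. Intell.* **34**(1), 187–193 (2012)
6. PC Kainen, V Kůrková, A Vogt, Approximation by neural networks is not continuous. *Neurocomputing* **29**, 47–56 (1999)
7. H Liu, RF Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* **9**(4), 899–933 (2020). arXiv:1804.08841
8. A Cohen, R DeVore, G Petrova, P Wojtaszczyk, Optimal stable nonlinear approximation. *Found. Comput. Math.* **22**, 607–648 (2022). arXiv:2009.09907
9. K Axiotis, M Sviridenko, Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime, in *Proc. ICML* (2022). arXiv:2204.08274
10. H Lin, V Mirrokni, DP Woodruff, The condition-number barrier in sparse least squares (2026). arXiv:2608.02588
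11. Z Chase, S Moran, A Yehudayoff, Stability and replicability in learning, in *Proc. IEEE FOCS* (2023)
12. P Dixon, A Pavan, J Vander Woude, NV Vinodchandran, List and certificate complexities in replicable learning, in *Proc. NeurIPS* (2023)
13. MI Stesin, Aleksandrov diameters of finite-dimensional sets and classes of smooth functions. *Dokl. Akad. Nauk SSSR* **220**, 1278–1281 (1975)
14. A Belloni, V Chernozhukov, L Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98**(4), 791–806 (2011)
15. H Zou, T Hastie, Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* **67**(2), 301–320 (2005)
16. PJ Bickel, Y Ritov, AB Tsybakov, Simultaneous analysis of Lasso and Dantzig selector. *Ann. Stat.* **37**(4), 1705–1732 (2009)
17. MD Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22**, 77–108 (1934)
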